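\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{\sffamily Theorem}[section]
\newtheorem{proposition}[theorem]{\sffamily Proposition}
\newtheorem{lemma}[theorem]{\sffamily Lemma}
\newtheorem{corollary}[theorem]{\sffamily Corollary}
\newtheorem{definition}[theorem]{\sffamily Definition}
\newtheorem{remark}[theorem]{\sffamily Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bmu}{\boldsymbol{\mu}}
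\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BV}[1]{|#1|_{\mathrm{BV}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{A Stein identity for every bounded noise\\ and unsupervised parameter selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning a nonlinear regularization method without clean data usually rests on Stein's unbiased risk estimate, which has been available only for special noise laws. We prove that every compactly supported law has an exact Stein identity that does not involve the unknown signal. Its kernel is a series over the zeros of the moment generating function, and it is bounded uniformly over all laws on a given interval. It follows that any convex regularizer, with any forward operator, can be tuned from one observation and a sample of noise whose law is unknown. For unimodal noise, and for denoising with the elastic net, the excess loss per coordinate in dimension $m$ is of order $m^{-1/2}$ up to a logarithm, and a lower bound shows that this exponent cannot be improved in general. When the signals lie in a subspace of large codimension, we give a consistent rule that needs no noise sample.
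\end{abstract}

\tableofcontents

\section{Introduction}

Consider the recovery of a vector $\bx\in\R^d$ from a measurement
\begin{equation}\label{eq:model}
\by=\A\bx+\bw\in\R^m,
\end{equation}
where $\A$ is a known matrix and $\bw$ is white noise. Variational regularization approximates $\bx$ by
\begin{equation}\label{eq:reg}
\bz^\lambda(\by)\in\argmin_{\bz\in\R^d}\ \|\A\bz-\by\|^2+\lambda J(\bz),
\end{equation}
with a convex penalty $J$, such as the elastic net $J(\bz)=\|\bz\|_1+\alpha\|\bz\|^2$ or total variation. The best parameter $\lambda$ minimizes the error of $\bz^\lambda(\by)$, so it depends on the unknown $\bx$.

De Vito, Kereta and Naumova \cite{DKN}, following \cite{DFN}, asked whether this parameter can be learned without clean signals and without a model for the noise. They project $\by$ onto a subspace learned from noisy observations and use the result in place of $\bx$. They bound the resulting error for the elastic net when $\A=\Id$, the noise is Bernoulli, and the nonzero entries of $\bx$ dominate the noise. Other operators and noise laws are treated numerically. In this paper we consider all convex penalties, all forward operators and all bounded noise laws.

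\paragraph{Existing parameter selection methods.}
For linear methods the expected loss depends on the noise only through its first two moments. There is a mature theory in this case \cite{Li,Kneip}, which includes rules that do not use the noise level \cite{Jahn}. For convex penalties, heuristic rules have been analyzed under conditions on the noise \cite{JL}. If clean training signals are available, empirical risk minimization selects the parameter with an excess risk of order $N^{-1/2}$ from $N$ examples, for any noise and any bounded loss \cite[Remark~1]{CDMRV}. Without clean signals, the main tool for nonlinear methods is Stein's unbiased risk estimate (SURE) \cite{Stein}, whose fluctuations under Gaussian noise are studied in \cite{BZ}. We refer to \cite{TD} for a recent survey.

\paragraph{Risk estimation beyond Gaussian noise.}
Let $W$ be one coordinate of the noise. To estimate the risk without bias one needs an operator $\K$ such that
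\begin{equation}\label{eq:wish}
\E\,[W g(\mu+W)]=\E\,[(\K g)(\mu+W)]
\end{equation}
for all values $\mu$ of the clean signal. For centered Gaussian noise, $\K g=\sigma^2g'$. Identities of this kind are known for exponential families \cite{Hudson,Eldar} and for infinitely divisible laws \cite{AH}. Formally $\K=(M'/M)(\frac{d}{dy})$, where $M$ is the moment generating function of $W$. This observation underlies the works of Averkamp and Houdr\'e \cite{AH} and of Raphan and Simoncelli \cite{RS}, which are the closest to ours.

The formula involves a deconvolution. The characteristic function of a bounded law may vanish, and it may decay faster than any power. In density deconvolution the first feature requires special kernels \cite{BG} and the second leads to very slow rates \cite{Fan}. For general laws the literature therefore offers approximations. Fathi, Goldstein, Reinert and Saumard \cite{FGRS} bound the bias of the Gaussian formula. They point out that the exact identities from Stein's method cannot be evaluated without knowing $\mu$. Recorruption by moment matching \cite{GR2R} is exact for polynomial estimators of low degree, and a recorruption can also be learned \cite{L2R}. Blind-spot methods \cite{BR} allow any centered independent noise, but forbid the $i$-th output to depend on the $i$-th input.

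Our main result, Theorem~\ref{thm:stein}, is that \eqref{eq:wish} can be solved exactly for \emph{every} law $P$ on $[-1,1]$, by
\[
\K g=(\E W)\,g+k_P*g',\qquad\text{where}\qquad \int_\R k_P(t)^2e^{-2|t|}\,dt\le C
\]
and $C$ is an absolute constant. Since the bound does not depend on $P$, we may replace $P$ by an empirical law, with no smoothing. We use this in three settings.
\begin{enumerate}
\item \emph{Noisy training set and a noise sample.} With $N$ noisy observations and $n$ scalar draws of the noise, the excess risk per coordinate is of order $N^{-1/2}+n^{-1/2}$, for every noise law (Theorem~\ref{thm:train}). For $n\ge N$ this matches the supervised bound.
\item \emph{One observation and a noise sample.} Here we compete with the best parameter for the realized pair $(\bx,\by)$, as in \cite{DKN}. Up to a logarithm, the excess loss per coordinate is of order $m^{-1/2}+n^{-1/2}$ if the noise is unimodal or the problem is separable, and at most $m^{-1/6}+n^{-1/2}$ in all cases (Theorem~\ref{thm:main}). The term $m^{-1/2}$ cannot be avoided (Proposition~\ref{prop:lower}).
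\item \emph{No noise sample.} The excess loss per coordinate still tends to zero, uniformly over all centered laws, if $m-\rank\A\gg\sqrt m$. The same is true if, as in \cite{DKN}, the signals lie in an unknown subspace of dimension $h$ and we have $N\gg h$ noisy observations. The dimension $h$ may be any fixed fraction of $m$, and no spectral gap is needed (Corollary~\ref{cor:blind}).
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:setting} states the assumptions, proves the Stein identity and defines the empirical loss. Section~\ref{sec:error} bounds the excess loss when a noise sample is given. Section~\ref{sec:blind} presents the algorithm that works without one. Section~\ref{sec:conclusion} lists what remains open. Two auxiliary proofs are in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\A^\dagger$ for the pseudo-inverse. The total variation of a function $p$ on $\R$ is $\BV{p}$, and that of a signed measure is $\|\cdot\|_{\mathrm{TV}}$. The $1$-Wasserstein distance is $d_1$. For a random variable $X$ we put $\|X\|_\ell=(\E|X|^\ell)^{1/\ell}$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. In particular, $C$ never depends on the noise law, on $\A$ or on $J$.

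\section{Problem setting}\label{sec:setting}

We study the model \eqref{eq:model}, write $\bmu=\A\bx$, and assume that
\begin{enumerate}[label=(\textsf{A}\arabic*)]
\item\label{A1} $\|\bmu\|_\infty\le1$;
\item\label{A2} the coordinates of $\bw$ are independent, with a common law $P$ supported in $[-1,1]$;
\item\label{A3} $J\colon\R^d\to[0,\infty]$ is convex, $J(0)=0$, and \eqref{eq:reg} has a minimizer for all $\by\in\R^m$ and $\lambda>0$.
\end{enumerate}
The law $P$ need not be centered, symmetric or continuous. If $\bx$ is random, it is independent of $\bw$ and \ref{A1} holds almost surely. The value $1$ in \ref{A1} and \ref{A2} is a normalization. If it is replaced by $L$, the bounds on the loss are multiplied by $L^2$.

\subsection{The Stein identity}

Let $W$ have a compactly supported law $P$ with mean $\bar w_P$, and let $M(s)=M_P(s)=\E e^{sW}$ for $s\in\mathbb C$. Sums over $\rho$ run over the zeros of $M$, repeated according to multiplicity. We denote by $\nu(s,r)$ the number of zeros in the closed disc with center $s$ and radius $r$. To each zero we attach the function
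\[
k_\rho(t)=\begin{cases}\rho^{-1}e^{\rho t}\,\one_{\{t>0\}},&\text{if }\re\rho\le0,\\[2pt]
-\rho^{-1}e^{\rho t}\,\one_{\{t\le0\}},&\text{if }\re\rho>0.\end{cases}
\]
The kernel will be the sum of these functions. They are nearly orthogonal unless the zeros form clusters, so we first show that large clusters are rare. The argument is in the spirit of the work of Beurling and Malliavin on zeros of entire functions \cite{BM}.

\begin{lemma}\label{lem:zeros}
Let $P$ be supported in $[-1,1]$. Then every zero satisfies $|\rho|>1$, and $\nu(0,r)\le er$ for all $r>0$. Moreover, there are numbers $r_\rho>0$ such that
\[
\nu(\rho,r)\le100\,(r+r_\rho)\ \text{ for all }r>0,\qquad\text{and}\qquad\sum_\rho\frac{r_\rho}{|\rho|^2}\lesssim1 .
\]
\end{lemma}

\begin{proof}
If $|s|\le1$ then $\re e^{sW}>0$, so $M(s)\ne0$. We have $|M(s)|\le e^{|\re s|}$, hence $\omega(t):=-\log|M(it)|\in[0,\infty]$ for real $t$. Jensen's formula on the disc with center $it$ and radius $er$ gives
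\begin{equation}\label{eq:jensen}
\nu(it,r)\le er+\omega(t).
\end{equation}
Since $\omega(0)=0$, we get $\nu(0,r)\le er$.

The function $H(s)=e^{-s}M(s)$ is bounded by $1$ in the right half-plane, and $H(1)\ge e^{-2}$. Jensen's inequality for bounded analytic functions \cite[Chapter~II]{Garnett}, transferred from the disc by $s\mapsto(s-1)/(s+1)$, states that
\[
\sum_{\re\rho>0}\log\Big|\frac{\rho+1}{\rho-1}\Big|+\frac1\pi\int_\R\frac{-\log|H(it)|}{1+t^2}\,dt\le-\log|H(1)|\le2 .
\]
Each term of the sum is at least $\frac12\big(1-\frac{|\rho-1|^2}{|\rho+1|^2}\big)=\frac{2\re\rho}{|\rho+1|^2}\ge\frac{\re\rho}{2|\rho|^2}$. Applying the same argument to $-W$, we obtain
\begin{equation}\label{eq:blaschke}
\sum_\rho\frac{|\re\rho|}{|\rho|^2}\le8,\qquad\int_\R\frac{\omega(t)}{1+t^2}\,dt\le2\pi .
\end{equation}

Let $r_\rho$ be the supremum of all $r>0$ with $\nu(\rho,r)\ge100r$. The value $r=1/100$ has this property, and $\nu(\rho,r)\le e(|\rho|+r)$ shows that $r_\rho\le|\rho|/35$. As $\nu(\rho,\cdot)$ is nondecreasing, we have $\nu(\rho,r_\rho)\ge100r_\rho$, and $\nu(\rho,r)\le100r$ for all $r>r_\rho$. This gives the asserted bound on $\nu(\rho,r)$.

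By \eqref{eq:blaschke}, the zeros with $r_\rho\le|\re\rho|$ contribute at most $8$ to $\sum r_\rho/|\rho|^2$. Take any finite family $\mathcal F$ of the other zeros. Select a member $\rho_1$ with the largest radius $r_1=r_{\rho_1}$, and remove from $\mathcal F$ all members at distance at most $4r_1$ from it. Repeat until no member is left. Step $j$ removes at most $400r_j$ zeros, each with $r_\rho\le r_j$ and $|\rho|\ge|\rho_j|/2$. Therefore
\[
\sum_{\rho\in\mathcal F}\frac{r_\rho}{|\rho|^2}\le1600\sum_j\frac{r_j^2}{|\rho_j|^2}.
\]
By construction, the closed discs with centers $\rho_j$ and radii $2r_j$ are disjoint. Put $I_j=[\im\rho_j-r_j,\im\rho_j+r_j]$. For $t\in I_j$ we have $|it-\rho_j|\le2r_j$, because $|\re\rho_j|<r_j$. So the intervals $I_j$ are disjoint, and $\nu(it,3r_j)\ge\nu(\rho_j,r_j)\ge100r_j$ on $I_j$. By \eqref{eq:jensen}, $\omega\ge r_j$ on $I_j$. Also $1+t^2\le3|\rho_j|^2$ there. Hence
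\[
\sum_j\frac{2r_j^2}{3|\rho_j|^2}\le\sum_j\int_{I_j}\frac{\omega(t)}{1+t^2}\,dt\le2\pi,
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{thm:stein}
Let $P$ be any probability measure on $[-L,L]$. The series $k_P=\sum_\rho k_\rho$ converges unconditionally in $L^2(\R,e^{-2|t|/L}dt)$ to a real function, and
\begin{equation}\label{eq:kernelbound}
\int_\R k_P(t)^2\,e^{-2|t|/L}\,dt\lesssim L^3 .
\end{equation}
For a Lipschitz function $g$ on a compact interval $I$ define
\begin{equation}\label{eq:K}
(\K_Pg)(y)=\bar w_P\,g(y)+\int_Ik_P(y-s)\,g'(s)\,ds,\qquad y\in I.
\end{equation}
Then for every $\mu$ with $[\mu-L,\mu+L]\subset I$,
\begin{equation}\label{eq:stein}
\E\,[Wg(\mu+W)]=\E\,[(\K_Pg)(\mu+W)] .
\end{equation}
\end{theorem}

\begin{proof}
Multiplying $W$ by $L$ replaces $k_P(t)$ by $Lk_P(t/L)$, so we may take $L=1$.

We first prove convergence. If $\re\rho\le0$ and $\re\rho'\le0$, then
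\[
\int_\R k_\rho\overline{k_{\rho'}}\,e^{-2|t|}dt=\frac1{\rho\,\overline{\rho'}\,(2-\rho-\overline{\rho'})},\qquad
|2-\rho-\overline{\rho'}|^2\ge4+|\rho-\rho'|^2 .
\]
The case of two zeros in the open right half-plane is symmetric, and in the remaining case the integral vanishes. It is thus enough to show that
\begin{equation}\label{eq:gram}
\sum_\rho\ \sum_{|\rho'|\ge|\rho|}\frac1{|\rho|\,|\rho'|\max\{1,|\rho-\rho'|\}}\lesssim1 .
\end{equation}
Fix $\rho$. By Lemma~\ref{lem:zeros}, the terms with $|\rho-\rho'|\le|\rho|$ add up to at most
\[
\frac1{|\rho|^2}\Big(\nu(\rho,1)+\sum_{1\le2^j\le|\rho|}2^{-j}\nu(\rho,2^{j+1})\Big)\lesssim\frac{r_\rho+\log(2|\rho|)}{|\rho|^2}.
\]
The other terms have $|\rho-\rho'|\ge|\rho'|/2$. Since $\nu(0,r)\le er$, they add up to at most $2|\rho|^{-1}\sum_{|\rho'|\ge|\rho|}|\rho'|^{-2}\lesssim|\rho|^{-2}$. The same counting bound gives $\sum_\rho|\rho|^{-2}\log(2|\rho|)\lesssim1$. Together with Lemma~\ref{lem:zeros} this proves \eqref{eq:gram}, and hence unconditional convergence and \eqref{eq:kernelbound}. The sum is real because the zeros come in conjugate pairs.

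Next we compute $q(a)=\E\,k_P(W-a)$. By Minkowski's inequality, $q=\sum_\rho q_\rho$ in $L^2_{\rm loc}(\R)$, where $q_\rho(a)=\E\,k_\rho(W-a)$. Since $\E e^{\rho W}=0$, both cases in the definition of $k_\rho$ lead to
\[
q_\rho(a)=\rho^{-1}\,\E\big[e^{\rho(W-a)}\one_{\{W>a\}}\big],
\]
and this vanishes for $|a|>1$. For real $s\ne0$ we find
\[
\int_{-1}^1e^{sa}q_\rho(a)\,da=\frac{M(s)-e^{\rho-s}M(\rho)}{\rho(s-\rho)}=\frac{M(s)}{\rho(s-\rho)} .
\]
The function $M$ is entire of order at most one. Hadamard's factorization theorem gives $M(s)=e^{\bar w_Ps}\prod_\rho(1-s/\rho)e^{s/\rho}$, and so $M'(s)/M(s)=\bar w_P+s\sum_\rho\frac1{\rho(s-\rho)}$. Therefore
\[
\int_{-1}^1e^{sa}q(a)\,da=\frac{M'(s)-\bar w_PM(s)}{s}=\int_{-1}^1e^{sa}\,\E\big[(W-\bar w_P)\one_{\{W>a\}}\big]\,da .
\]
By uniqueness of the Laplace transform, and since both sides below vanish for $|a|>1$,
\begin{equation}\label{eq:zerobias}
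\E\,k_P(W-a)=\E\big[(W-\bar w_P)\one_{\{W>a\}}\big]\qquad\text{for almost every }a\in\R .
\end{equation}
Finally, Fubini's theorem gives
\[
\E\int_Ik_P(\mu+W-s)g'(s)\,ds=\int_{\mu-1}^{\mu+1}q(s-\mu)g'(s)\,ds=\E\big[(W-\bar w_P)\big(g(\mu+W)-g(\mu-1)\big)\big].
\]
The term containing $g(\mu-1)$ has mean zero, and \eqref{eq:stein} follows.
\end{proof}

\begin{remark}
The right-hand side of \eqref{eq:zerobias} is the variance of $W$ times its zero-bias density \cite{GR}. Thus this particular density can always be deconvolved by $P$. For Bernoulli noise on $\{\pm1\}$ the kernel is the square wave $(-1)^{\lfloor t/2\rfloor}\one_{\{t>0\}}$. For uniform noise on $[-1,1]$ it is the sawtooth $(1-t+2\lfloor t/2\rfloor)\one_{\{t>0\}}$. These two cases can also be found by telescoping, and we claim no novelty for them.
\end{remark}

\subsection{Convex minimization}

Write $\bff^\lambda(\by)=\A\bz^\lambda(\by)$. We need only the following standard facts about \eqref{eq:reg}.

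\begin{lemma}\label{lem:prox}
The map $\bff^\lambda$ is single-valued and $1$-Lipschitz, and $\bff^\lambda(0)=0$. Moreover, $\|\by-\bff^\lambda(\by)\|\le\|\by\|$ and $\|\bff^\lambda(\by)-\bff^{\lambda'}(\by)\|\le|1-\lambda'/\lambda|\,\|\by\|$.
\end{lemma}

\begin{proof}
Comparison with $\bz=0$ gives $\|\by-\bff^\lambda(\by)\|\le\|\by\|$, and in particular $\bff^\lambda(0)=0$. Let $\bff$ and $\bff'$ come from minimizers for $(\by,\lambda)$ and $(\by',\lambda')$. The optimality condition $2\A^\top(\by-\bff)/\lambda\in\partial J(\bz^\lambda)$ and the monotonicity of $\partial J$ give
\[
\big\langle(\lambda'/\lambda)(\by-\bff)-(\by'-\bff'),\,\bff-\bff'\big\rangle\ge0 .
\]
Hence $\|\bff-\bff'\|\le\|\by-\by'\|+|1-\lambda'/\lambda|\,\|\by-\bff\|$, which contains the remaining claims.
\end{proof}

\subsection{Quadratic loss functionals}

Fix a matrix $\B$ with $m$ columns and $\|\B\|\le1$. From now on $I=[-5,5]$ in \eqref{eq:K}, and Theorem~\ref{thm:stein} is used with $L=4$. This leaves room for adding noise to $\by$ later. For every law $\hP$ on $[-4,4]$ we then have
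\begin{equation}\label{eq:k10}
\|k_{\hP}\|_{L^2[-10,10]}\lesssim1 .
\end{equation}

\begin{definition}\label{def:loss}
Let $\bu=\B^\top\B\bff^\lambda$ and $g_i(s)=u_i(y_1,\dots,y_{i-1},s,y_{i+1},\dots,y_m)$. The \emph{true loss}, and the \emph{empirical loss} associated with a law $\hP$, are
\[
R(\lambda)=\|\B(\bff^\lambda(\by)-\bmu)\|^2,\qquad
\hR(\lambda;\by,\hP)=\|\B(\bff^\lambda(\by)-\by)\|^2+2\sum_{i=1}^m(\K_{\hP}\,g_i)(y_i).
\]
\end{definition}

For $\B=\Id$, $R$ is the prediction error. For $\B=\A^\dagger/\|\A^\dagger\|$ it is proportional to the reconstruction error on $(\ker\A)^\perp$, which equals $\|\bz^\lambda-\bx\|^2$ if $\A$ is injective. These are the three errors targeted in \cite{DKN}.

The parameter is selected from a finite set $\Lambda$, whose size will enter only through its logarithm. This is a mild restriction. Let $\Lambda$ be a grid on $[\lambda_-,\lambda_+]$ that contains the endpoints and has consecutive ratios at most $1+m^{-1/2}$. Since $\|\by\|\le2\sqrt m$ and $R\le9m$, Lemma~\ref{lem:prox} gives
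\[
\min_\Lambda R\le\inf_{[\lambda_-,\lambda_+]}R+12\sqrt m .
\]
For the elastic net the infimum may be taken over $(0,\infty)$ if we choose $\lambda_+=4\sqrt m\,\|\A\|$ and $\lambda_-^{-1}=\max_{\|\by\|\le2\sqrt m}J(\A^\dagger\by)$. Indeed, $\bz^\lambda=0$ for $\lambda\ge\lambda_+$, while $\|\bff^\lambda(\by)-\A\A^\dagger\by\|^2\le\lambda J(\A^\dagger\by)\le1$ for $\lambda\le\lambda_-$.

To compare $R$ with $\hR$, we allow both $P$ and $\hP$ to be supported in $[-4,4]$. For $|t|\le4$ put
\[
\xi_i(t)=t\,g_i(\mu_i+t)-(\K_{\hP}\,g_i)(\mu_i+t),\qquad b_i=\int\xi_i\,dP=\int\xi_i\,d(P-\hP),
\]
where the last equality is \eqref{eq:stein} for $\hP$. Neither the function $\xi_i$ nor the number $b_i$ depends on $w_i$. Expanding the square in $R$ gives
\begin{equation}\label{eq:split}
R(\lambda)-\hR(\lambda;\by,\hP)=c+2S_0+2S_1,\qquad S_0=\sum_{i=1}^m\big(\xi_i(w_i)-b_i\big),\qquad S_1=\sum_{i=1}^mb_i,
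\end{equation}
where $c=\|\B\bw\|^2-2\langle\B\by,\B\bw\rangle$ does not depend on $\lambda$. Thus any minimizer $\hl$ of $\hR$ over $\Lambda$ satisfies
\begin{equation}\label{eq:regret}
R(\hl)-\min_\Lambda R\le4\max_{\lambda\in\Lambda}\big(|S_0|+|S_1|\big).
\end{equation}
For fixed $\hP$ the \emph{fluctuation} $S_0$ has mean zero. The \emph{bias} $S_1$ vanishes if $\hP=P$, and then $\hR$ is an unbiased estimate of the risk up to an additive constant.

The map $\bu$ is $1$-Lipschitz and $\bu(0)=0$, so $\|\bu(\by)\|\le5\sqrt m$. By \eqref{eq:k10}, the functions $g_i$, $\K_{\hP}\,g_i$ and $\xi_i$ are bounded on their domains by a constant times
\begin{equation}\label{eq:size}
\Xi_i=1+|u_i(\by)|,\qquad\text{where}\qquad\sum_i\Xi_i\le\sum_i\Xi_i^2\lesssim m .
\end{equation}

\section{Selection error}\label{sec:error}

In this section we are given a \emph{noise sample}, that is, $n$ independent draws from $P$ that are independent of all other data. A single measurement of the zero signal provides $n=m$ draws. The case of a known law is included by setting $\hP=P$ and $n=\infty$.

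\subsection{Unknown noise law}

\begin{lemma}\label{lem:bias}
Let $P$ and $\hP$ be supported in $[-4,4]$, and fix $\lambda$ and $v\ge1$.
\begin{enumerate}[label=(\alph*)]
\item We always have $|S_1|\lesssim m\,\|P-\hP\|_{\mathrm{TV}}$.
\item Let $P=P_0*\gamma$ and $\hP=\hP_0*\gamma$, where $\gamma$ is a fixed law, possibly $\delta_0$, and $\hP_0$ is the empirical law of $n$ independent draws from $P_0$, independent of $(\bx,\bw)$. Then $|S_1|\lesssim m\sqrt{v/n}$ with probability at least $1-e^{-v}$. The same holds for $|\E[S_1\mid\hP]|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $g_i'=0$ outside $I$. In the Hilbert space $\R^2\oplus L^2[-10,10]$ we have
\[
\xi_i(t)=\big\langle(1,-\bar w_{\hP},-k_{\hP}),\,\Gamma_i(t)\big\rangle,\qquad
\Gamma_i(t)=\big(t\,g_i(\mu_i+t),\ g_i(\mu_i+t),\ g_i'(\mu_i+t-\cdot)\big).
\]
By \eqref{eq:k10} the first vector has bounded norm, whatever $\hP$ is. Hence
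\[
|S_1|\lesssim T:=\sum_i\Big\|\int\Gamma_i\,d(P-\hP)\Big\| .
\]
The functions $\Gamma_i$ do not depend on $\hP$, and $\|\Gamma_i(t)\|\lesssim\Xi_i$. With \eqref{eq:size} this proves (a).

For (b), condition on $(\bx,\bw)$. The $i$-th integral is an average of $n$ independent centered vectors of norm $\lesssim\Xi_i$. So $T$ has mean $\lesssim m/\sqrt n$, and changing one draw changes $T$ by $\lesssim m/n$. The bounded differences inequality gives the claim. The average of $T$ over $(\bx,\bw)$ has the same two properties, which gives the last statement.
\end{proof}

This is already enough to learn from a noisy training set.

\begin{theorem}\label{thm:train}
Assume \ref{A1}--\ref{A3}. Let $\by_1,\dots,\by_N$ be independent copies of $\by$, where $\bx$ has an arbitrary law, and let $\hP$ be the empirical law of the noise sample. Let $\hl$ minimize $\frac1N\sum_j\hR(\lambda;\by_j,\hP)$ over $\Lambda$, and put $\mathcal R(\lambda)=\E R(\lambda)$. Given $v\ge1$, with probability at least $1-3|\Lambda|e^{-v}$,
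\[
\mathcal R(\hl)-\min_\Lambda\mathcal R\lesssim m\sqrt v\,\Big(\frac1{\sqrt N}+\frac1{\sqrt n}\Big).
\]
\end{theorem}

\begin{proof}
Fix $\lambda$ and condition on $\hP$. By \eqref{eq:size}, $|\hR|\lesssim m$. By Hoeffding's inequality, with probability at least $1-2e^{-v}$ the average differs from $\E[\hR(\lambda;\by,\hP)\mid\hP]$ by $\lesssim m\sqrt{v/N}$. By \eqref{eq:split}, this conditional expectation is $\mathcal R(\lambda)-\E c-2\E[S_1\mid\hP]$. Apply Lemma~\ref{lem:bias}(b) and a union bound over $\Lambda$.
\end{proof}

\subsection{Fluctuations}

With only one observation we must show that $S_0$ is small. Its terms are dependent, and they involve derivatives of $\bu$ at points away from $\by$. We will write $S_0$ as the divergence of a vector field and use the following lemma. It plays the role that Meyer's inequality \cite{Meyer} has for Gaussian noise, and it is proved in Appendix~\ref{app:div}.

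\begin{lemma}\label{lem:div}
Let $\tau\colon[0,1]^m\to\R^m$ be Lipschitz, with $\tau_i(\mathbf s)=0$ whenever $s_i\in\{0,1\}$, and let $\G$ be its Jacobian matrix. Let $H\ge0$ be a bounded measurable function such that $|\tr\G^j|\le H^j$ almost everywhere for all $j\ge2$. Then, under the uniform measure, $\|\tr\G\|_\ell\le2\ell\,\|H\|_\ell$ for every even $\ell\ge2$.
\end{lemma}

\begin{proposition}\label{prop:fluct}
Let $P$ have a density $p$ supported in $[-4,4]$ with $\BV p\le\beta$. Assume that for some $-4\le a\le a'\le4$ and $\kappa\ge1$ the density is nondecreasing on $(-\infty,a)$, nonincreasing on $(a',\infty)$, and at least $1/\kappa$ on $(a,a')$. Fix $\lambda$, a law $\hP$ on $[-4,4]$, and $v\ge1$. Then, with probability at least $1-e^{-v}$,
\[
|S_0|\lesssim\beta\,v\sqrt{\kappa m}.
\]
\end{proposition}

\begin{proof}
We condition on $\bx$. Note that $\beta\ge2\sup p\ge1/4$. Since $|S_0|\lesssim m$ by \eqref{eq:size}, we may assume $v\le m/\kappa$. Let $\ell=2\lceil v/2\rceil$. By Markov's inequality it suffices to show $\|S_0\|_\ell\lesssim\beta\ell\sqrt{\kappa m}$. Mixing $P$ with a small amount of the uniform law on $[-4,4]$ preserves the hypotheses, with $2\kappa$ in place of $\kappa$. Moreover, $\|S_0\|_\ell$ is continuous in the mixing weight, because the $\xi_i$ are bounded. We may therefore assume that $p$ is bounded away from zero on $[-4,4]$. Then the distribution function $F\colon[-4,4]\to[0,1]$ is bi-Lipschitz.

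\emph{The vector field.} Put $\chi_t=p\cdot(\one_{(-\infty,t]}-F(t))$ and
\[
\tau_i=\int_{-4}^{w_i}(\xi_i(t)-b_i)\,p(t)\,dt=\int\xi_i(t)\,\chi_{w_i}(t)\,dt .
\]
Then $\tau_i=0$ for $w_i=\pm4$, and $\partial\tau_i/\partial w_i=(\xi_i(w_i)-b_i)\,p(w_i)$.

To control the other derivatives, we claim that for $|\mu|\le1$, $g$ Lipschitz on $I$, and $\chi$ of bounded variation supported in $[-4,4]$,
\begin{equation}\label{eq:parts}
\Big|\int\big(t\,g(\mu+t)-(\K_{\hP}\,g)(\mu+t)\big)\chi(t)\,dt\Big|\lesssim\BV\chi\,\sup_I|g| .
\end{equation}
Since $\sup|\chi|\le\BV\chi$, only the term containing $k_{\hP}$ needs an argument. It equals $\int_I\phi(s)g'(s)\,ds$, where $\phi(s)=\int k(\mu+t-s)\chi(t)\,dt$ and $k=k_{\hP}\one_{[-10,10]}$. Both $\sup|\phi|$ and $\BV\phi$ are at most $\|k\|_{L^1}\BV\chi\lesssim\BV\chi$. Integration by parts gives \eqref{eq:parts}.

If the coordinates $(w_j)_{j\ne i}$ move by a Euclidean distance $\delta$, then $g_i$ changes by at most $\delta$ in the supremum norm. Applying \eqref{eq:parts} to the difference, we see that $\tau_i$ is Lipschitz in these coordinates with constant $\lesssim\BV{\chi_{w_i}}$.

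\emph{The variation of $\chi_t$.} We have
\[
\BV{\chi_t}\le(1-F(t))\,\BV{p\one_{(-\infty,t]}}+F(t)\,\BV{p\one_{(t,\infty)}} .
\]
Both variations on the right are at most $\beta$, so $\BV{\chi_t}\le\beta$. For $t<a$ the first one is at most $2p(t)$, and $F(t)\le8p(t)$. Hence $\BV{\chi_t}\lesssim\beta p(t)$ for $t<a$, and in the same way for $t>a'$. Thus, almost surely,
\begin{equation}\label{eq:theta}
\frac{\BV{\chi_{w_i}}^2}{p(w_i)^2}\lesssim\beta^2(1+X_i),\qquad X_i=\frac{\one_{(a,a')}(w_i)}{p(w_i)^2}.
\end{equation}

\emph{Conclusion.} Regard $\tau$ as a function of the independent uniform variables $s_j=F(w_j)$. It is Lipschitz and satisfies the boundary condition of Lemma~\ref{lem:div}. Its Jacobian has entries $\G_{ij}=p(w_j)^{-1}\partial\tau_i/\partial w_j$, so $\tr\G=S_0$. The matrix $\G$ is similar to the matrix $\widetilde\G$ with entries $p(w_i)^{-1}\partial\tau_i/\partial w_j$. Therefore $|\tr\G^j|\le\|\widetilde\G\|_F^j$ for $j\ge2$. We bound the diagonal of $\widetilde\G$ by \eqref{eq:size} and the rest of each row by \eqref{eq:theta}, and get
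\[
\|\widetilde\G\|_F^2\lesssim\beta^2\Big(m+\sum_iX_i\Big).
\]
The $X_i$ are independent, $0\le X_i\le\kappa^2$, and $\E X_i=\int_a^{a'}dt/p(t)\le8\kappa$. From $e^x\le1+2x$ on $[0,1]$ we obtain $\E\exp(\kappa^{-2}\sum_iX_i)\le e^{16m/\kappa}$. Hence $\|\sum_iX_i\|_{\ell/2}\lesssim\kappa m+\kappa^2\ell\lesssim\kappa m$. Lemma~\ref{lem:div} with $H=\|\widetilde\G\|_F$ completes the proof.
\end{proof}

\subsection{One observation}

Proposition~\ref{prop:fluct} applies directly to a bounded unimodal density, with $a=a'$ and $\kappa=1$. A general law is reduced to it by adding a small amount of noise. Randomization has been used for a similar purpose in discrete denoising \cite{Ord}. For $0<\varepsilon\le1$ let
\[
\gamma_\varepsilon=(1-\varepsilon^2)\,\mathrm{Unif}[-\varepsilon,\varepsilon]+\varepsilon^2\,\mathrm{Unif}[-3,3],
\]
which we identify with its density. Let $\bze\in\R^m$ be independent of the data, with independent coordinates of law $\gamma_\varepsilon$. We consider the two rules
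\begin{equation}\label{eq:rules}
\hl_0\in\argmin_{\lambda\in\Lambda}\hR(\lambda;\by,\hP),\qquad
\hl_\varepsilon\in\argmin_{\lambda\in\Lambda}\hR(\lambda;\by+\bze,\hP*\gamma_\varepsilon).
\end{equation}
The vector $\bze$ serves only to select the parameter. The returned solution and the loss $R$ always refer to $\by$.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}, let $\hP$ be the empirical law of the noise sample, and let $v\ge1$. Each of the following holds with probability at least $1-3|\Lambda|e^{-v}$.
\begin{enumerate}[label=(\alph*)]
\item If $\A$ and $\B$ are square and diagonal and $J(\bz)=\sum_iJ_i(z_i)$, as in denoising with the elastic net, then for every $P$
\[
R(\hl_0)-\min_\Lambda R\lesssim\sqrt{vm}+m\sqrt{v/n}.
\]
\item If $P$ has a bounded unimodal density $p$, then for all $\A$, $\B$ and $J$
\[
R(\hl_0)-\min_\Lambda R\lesssim(\sup p)\,v\sqrt m+m\sqrt{v/n}.
\]
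\item For all $P$, $\A$, $\B$ and $J$, the choice $\varepsilon=m^{-1/6}$ gives
\[
R(\hl_\varepsilon)-\min_\Lambda R\lesssim v\,m^{5/6}+m\sqrt{v/n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{eq:regret} and a union bound over $\Lambda$. In all three cases Lemma~\ref{lem:bias}(b) bounds the bias. To bound the fluctuation we condition on $\hP$ and $\bx$.

In case (a), $u_i$ depends only on $y_i$, and $|u_i(\by)|\le|y_i|$. So the terms of $S_0$ are independent, centered and bounded by an absolute constant, and Hoeffding's inequality applies. In case (b) we use Proposition~\ref{prop:fluct} with $\kappa=1$ and $\beta=2\sup p$.

For (c), the noise in $\by+\bze$ has the density $p=P*\gamma_\varepsilon$, supported in $[-4,4]$. It satisfies $\BV p\le\BV{\gamma_\varepsilon}\le2/\varepsilon$, and $p\ge\varepsilon^2/6$ on $(-2,2)$. For $|t|>2$ we have $p(t)=\frac{\varepsilon^2}6P([t-3,t+3])$, which is nondecreasing for $t<-2$ and nonincreasing for $t>2$. Let $S_0'$, $S_1'$ and $R'$ be the fluctuation, bias and true loss for the datum $\by+\bze$. Proposition~\ref{prop:fluct} gives $|S_0'|\lesssim v\sqrt m/\varepsilon^2$ with probability at least $1-e^{-v}$, for each $\lambda$.

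By Lemma~\ref{lem:prox}, $|R'(\lambda)-R(\lambda)|\lesssim\sqrt m\,\|\bze\|$ for all $\lambda$. Since $\zeta_i^2\le9$ and $\E\zeta_i^2\le4\varepsilon^2$, we have $\E e^{\|\bze\|^2/9}\le e^{\varepsilon^2m}$. So $\|\bze\|^2\le9(\varepsilon^2m+v)$ with probability at least $1-e^{-v}$. Applying \eqref{eq:regret} to $R'$, we obtain
\begin{equation}\label{eq:dither}
R(\hl_\varepsilon)-\min_\Lambda R\lesssim\varepsilon m+\frac{v\sqrt m}{\varepsilon^2}+\max_\Lambda|S_1'|
\end{equation}
with probability at least $1-2|\Lambda|e^{-v}$, for any fixed $\hP$ and $\varepsilon$. Taking $\varepsilon=m^{-1/6}$ proves (c).
\end{proof}

\begin{remark}\label{rem:subg}
The theorem extends to sub-Gaussian noise. Suppose $\mathbb P(|W|>t)\le2e^{-t^2/K^2}$ and $n<\infty$, and let $L\ge\max\{\|\bmu\|_\infty,K\sqrt{v+\log(2m+2n)}\}$. With probability at least $1-e^{-v}$, all $m+n$ noise variables lie in $[-L,L]$. Conditionally on this event they are independent with a common law, and unimodality is preserved. After rescaling by $L$, the three bounds hold with a factor $L^2$ and with $L\sup p$ in place of $\sup p$.
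\end{remark}

The exponent of $m$ in (a) and (b) cannot be lowered, even for Tikhonov regularization with a known noise law. The proof is in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $P$ be a law on $[-1,1]$ under which $|W|$ is not constant. Let $J(\bz)=\|\bz\|^2$ and $\B=\Id$. There is $c_P>0$ such that for every large even $m$ there is a diagonal matrix $\A$ with the following property. For every rule $\hl$ with values in $(0,\infty)$, possibly randomized and depending on $P$, some $\bx$ satisfying \ref{A1} has
\[
\E\big[R(\hl)-\min\{R(1),R(m^2)\}\big]\ge c_P\sqrt m .
\]
\end{proposition}

\section{An algorithm without noise samples}\label{sec:blind}

Some side information is necessary. If $\A=\Id$, a vector of random signs may be pure noise or a noiseless signal, and the two cases call for opposite ends of the regularization path. We show that, for centered noise, it is enough to know many directions in which the signal is small.

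Let $\Q$ be an orthogonal projection of rank $D\ge1$ for which $\Q\bmu$ is small. The residual $\Q\by$ alone need not determine $P$, but its correlation with functions of the coordinates of $\by$ does. This idea goes back to Kotlarski's lemma on repeated measurements \cite{Kot}; see \cite{GLL} for other identifiability results with unknown noise. For $t\in[-1,1]$ put
\begin{equation}\label{eq:UV}
U(t)=\frac1D\sum_{i=1}^m\Q_{ii}\,e^{ty_i},\qquad V(t)=\frac1D\sum_{i=1}^m(\Q\by)_i\,e^{ty_i}.
\end{equation}
The ratio $V/U$ estimates $M_P'/M_P$, which leads to Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE \textbf{Input:} $\by$, $\A$, $\B$, $J$, $\Lambda$, a projection $\Q$, an accuracy $\varepsilon$, and a finite set $\mathcal N$ of laws on $[-1,1]$.
\STATE Compute $U$ and $V$ from \eqref{eq:UV}.
\STATE Let $\hP$ minimize $\Delta(\pi)=\|VM_\pi-UM_\pi'\|_{L^2[-1,1]}$ over $\pi\in\mathcal N$.
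\STATE Draw $\bze$ and compute $\hl_\varepsilon$ from \eqref{eq:rules}.
\STATE \textbf{Output:} the parameter $\hl_\varepsilon$.
\end{algorithmic}
\caption{Parameter selection without noise samples}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:blind}
For every $\varepsilon\in(0,1]$ there are a finite set $\mathcal N$ and a constant $C_\varepsilon$, depending only on $\varepsilon$, such that the following holds. If \ref{A1}--\ref{A3} hold, $P$ is centered, and $\bx$ and $\Q$ are deterministic, then Algorithm~\ref{alg} satisfies
\[
\frac1m\,\E\Big[R(\hl_\varepsilon)-\min_\Lambda R\Big]\lesssim\varepsilon+C_\varepsilon\Big(\eta+\frac{\log(2|\Lambda|)}{\sqrt m}\Big),\qquad\text{where}\quad\eta=\frac{\sqrt m\,(1+\|\Q\bmu\|)}D .
\]
\end{theorem}

\begin{proof}
Let $\psi(t)=D^{-1}\sum_i\Q_{ii}e^{t\mu_i}$. Since $\Q_{ii}\ge0$ and $\tr\Q=D$, we have $e^{-1}\le\psi\le e$. The variable $U(t)$ has mean $\psi(t)M_P(t)$ and variance $\lesssim1/D$. Write $e^{ty_i}=c_i+\tilde e_i$ with $c_i=\E e^{ty_i}$. Then
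\[
DV(t)=\sum_i(\Q\bmu)_i\,e^{ty_i}+\langle\Q\mathbf c,\bw\rangle+\sum_{i\ne j}\Q_{ij}\,\tilde e_iw_j+\sum_i\Q_{ii}\,\tilde e_iw_i .
\]
The first term is bounded in absolute value by $e^2\sqrt m\,\|\Q\bmu\|$. The second is centered with variance $\lesssim m$. The third is centered with variance $\lesssim\|\Q\|_F^2=D$, because summands with different sets $\{i,j\}$ are uncorrelated. The fourth has mean $D\psi(t)M_P'(t)$ and variance $\lesssim D$. Hence, with norms taken in $L^2[-1,1]$,
\[
Z:=\|U-\psi M_P\|+\|V-\psi M_P'\|\qquad\text{satisfies}\qquad\E Z\lesssim\eta .
\]

For laws $P,\pi$ on $[-1,1]$ put $\varrho(P,\pi)=\|M_P'M_\pi-M_PM_\pi'\|$. Then $\varrho(P,\pi)\lesssim d_1(P,\pi)$, and
\[
e^{-1}\varrho(P,\pi)-eZ\le\Delta(\pi)\le e\,\varrho(P,\pi)+eZ .
\]
The laws on $[-1,1]$ form a compact space under $d_1$. Let $\mathcal N$ be a finite $\delta$-net of it. The last display gives $\varrho(P,\hP)\le C(\delta+Z)$ with an absolute constant $C$.

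The function $\varrho$ is continuous. It vanishes only if $M_P/M_\pi$ is constant on $[-1,1]$, that is, only if $P=\pi$. It therefore has a positive minimum on the compact set of pairs with $d_1(P,\pi)\ge\varepsilon^2$. Choose $\delta=\delta(\varepsilon)$ so that $2C\delta$ is below this minimum. On the event $\{Z\le\delta\}$ we then have $d_1(P,\hP)\le\varepsilon^2$, and so
\[
\|(P-\hP)*\gamma_\varepsilon\|_{\mathrm{TV}}\le\BV{\gamma_\varepsilon}\,d_1(P,\hP)\le2\varepsilon .
\]
By Lemma~\ref{lem:bias}(a), the last term in \eqref{eq:dither} is $\lesssim\varepsilon m$ on this event.

The law $\hP$ now depends on $\by$, so we apply \eqref{eq:dither} to all members of $\mathcal N$ at once, with $v=1+\log(2|\mathcal N||\Lambda|/\varepsilon)$. This fails with probability at most $\varepsilon$. Also $\mathbb P(Z>\delta)\lesssim\eta/\delta$ by Markov's inequality. On the exceptional events we use $R\le9m$, and the claim follows.
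\end{proof}

\begin{corollary}\label{cor:blind}
Assume \ref{A1}--\ref{A3} and let $P$ be centered. The bound of Theorem~\ref{thm:blind} holds in the following two situations.
\begin{enumerate}[label=(\alph*)]
\item We have $\rank\A<m$, $\Q=\Id-\A\A^\dagger$, and $\eta=\sqrt m/(m-\rank\A)$.
\item The signal is random and lies almost surely in an unknown subspace of dimension at most $h<m$. We observe $N$ further independent copies $\by_1,\dots,\by_N$ of $\by$. We take $\Q=\Id-\widehat\Pi$, where $\widehat\Pi$ projects onto $h$ leading eigenvectors of $\widehat\Sigma=\frac1N\sum_j\by_j\by_j^\top$, and
\[
\eta=\frac m{m-h}\Big(\frac1{\sqrt m}+\Big(\frac hN\Big)^{1/4}\Big).
\]
\end{enumerate}
If $\eta\to0$ and $\log(2|\Lambda|)=o(\sqrt m)$, then letting $\varepsilon\to0$ slowly enough gives an expected excess loss $o(m)$, uniformly over the signal, the penalty and the noise law.
\end{corollary}

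\begin{proof}
In case (a), $\Q\bmu=0$. In case (b), let $\Pi$ be an orthogonal projection of rank $h$ with $\Pi\bmu=\bmu$ almost surely. We have $\Sigma:=\E\,\by\by^\top=\E\,\bmu\bmu^\top+(\E W^2)\Id$ and $\tr(\Pi\widehat\Sigma)\le\tr(\widehat\Pi\widehat\Sigma)$. Hence
\[
\E\big[\|\Q\bmu\|^2\mid\Q\big]=\tr\big((\Pi-\widehat\Pi)\Sigma\big)\le\tr\big((\Pi-\widehat\Pi)(\Sigma-\widehat\Sigma)\big)\le\sqrt{2h}\,\|\Sigma-\widehat\Sigma\|_F .
\]
Since $\E\|\Sigma-\widehat\Sigma\|_F^2\le\E\|\by\|^4/N\le16m^2/N$, we get $\E\|\Q\bmu\|\lesssim\sqrt m\,(h/N)^{1/4}$. Apply Theorem~\ref{thm:blind} conditionally on $(\bx,\Q)$ and take expectations.
\end{proof}

\begin{remark}
The projection $\widehat\Pi$ is the one used in \cite{DFN,DKN}, where $\widehat\Pi\by$ replaces the clean signal. That vector still contains the noise in $h$ directions. For example, let $\A=\B=\Id$, $J(\bz)=\|\bz\|^2$ and $\widehat\Pi=\Pi$. The rule of \cite{DFN,DKN} multiplies $\by$ by $\|\Pi\by\|^2/\|\by\|^2$, while the best factor is $\langle\bx,\by\rangle/\|\by\|^2$. The two losses differ by $\langle\Pi\bw,\by\rangle^2/\|\by\|^2$. Since $\E\langle\Pi\bw,\by\rangle=h\,\E W^2$, this difference has mean at least $(h\,\E W^2)^2/(4m)$, which is of order $m$ when $h$ is proportional to $m$.
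\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

Unbiased risk estimation does not require a special noise model. Every bounded law has a Stein identity, and the kernels are bounded uniformly over all laws on an interval. As a result, convex regularizers can be tuned without clean signals and without knowing the noise law.

Several questions remain open. We do not claim that the exponent $5/6$ in Theorem~\ref{thm:main}(c) is optimal. The constant $C_\varepsilon$ in Theorem~\ref{thm:blind} comes from compactness, so that theorem gives consistency without an explicit rate. Our bounds are additive and scale with the squared range of the data, so they say little when the optimal loss is very small. They control the loss and not the distance to the optimal parameter, and they do not cover dependent noise or the error in $\ker\A$. Finally, for a problem that is not separable, $\hR$ requires the solution map along $m$ line segments, and we have not studied how to evaluate it efficiently.

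\appendix
\section{Appendix - Supplementary proofs}

\subsection{Proof of Lemma~\ref{lem:div}}\label{app:div}

Let $e_\ell(\G)$ be the sum of the principal minors of order $\ell$, which is zero for $\ell>m$. We first show that $\E\,e_\ell(\G)=0$. Extend $\tau_i$ to a function on $\R^m$ that is $2$-periodic in every variable, odd in $s_i$, and even in the other variables. By the boundary condition the extension is Lipschitz. Reflecting a coordinate conjugates $\G$ by a diagonal matrix of signs, which preserves the principal minors. So their means over $[0,1]^m$ and over $[-1,1]^m$ agree.

Every minor of the Jacobian of a smooth periodic map is the divergence of a periodic field, since the rows of the cofactor matrix are divergence-free \cite[Section~8.1.4]{Evans}. It therefore has mean zero. This passes to Lipschitz maps by mollification and dominated convergence.

We now use the classical expression of elementary symmetric functions through power sums,
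\[
\ell!\,e_\ell(\G)=\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{\text{cycles }\mathcal C\text{ of }\sigma}\tr\G^{|\mathcal C|},
\]
where $\sigma$ runs over the permutations of $\ell$ elements. Put $S=\tr\G$. The identity permutation contributes $S^\ell$. For $j\ge2$, at most $\ell^j$ permutations move exactly $j$ elements, and each contributes at most $|S|^{\ell-j}H^j$ in absolute value. Taking expectations and using H\"older's inequality, we obtain for even $\ell$
\[
\|S\|_\ell^\ell\le\sum_{j=2}^\ell\|S\|_\ell^{\ell-j}\big(\ell\|H\|_\ell\big)^j .
\]
If $\|S\|_\ell>2\ell\|H\|_\ell$, the right-hand side is at most $\frac12\|S\|_\ell^\ell$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Split the indices into two groups $E_1,E_2$ of size $m/2$. Let $\A_{ii}=1$ on $E_1$ and $\A_{ii}=m$ on $E_2$. Then $f_i^\lambda=\theta_ky_i$ on $E_k$, where $\theta_1=1/(1+\lambda)$ and $\theta_2=m^2/(m^2+\lambda)$. Draw the $\mu_i$ independently from $P$. It suffices to bound the excess loss on average over this prior.

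Put $\mathbf d=\bmu-\by/2=(\bmu-\bw)/2$. The pairs $(y_i,d_i)$ are independent and identically distributed, and their law is invariant under $d_i\mapsto-d_i$. In particular $\E[\mathbf d\mid\by]=0$. For $\lambda\ge m$ we have $\theta_1\le1/m$, and for $\lambda\le m$ we have $\theta_2\ge1-1/m$. So every rule satisfies
\[
\E R(\hl)-\E\|\mathbf d\|^2=\E\|\bff^{\hl}(\by)-\by/2\|^2\ge\E\min_{k=1,2}\sum_{i\in E_k}\frac{y_i^2}4-O(1).
\]
On the other hand, direct substitution gives
\[
R(m^2)-\|\mathbf d\|^2=\sum_{i\in E_1}\Big(\frac{y_i^2}4+y_id_i\Big)+O(1),\qquad
R(1)-\|\mathbf d\|^2=\sum_{i\in E_2}\Big(\frac{y_i^2}4-y_id_i\Big)+O(1).
\]
In each display the two sums are independent and have the same law, and all four sums have the same mean. A summand has variance $v_0=\operatorname{Var}(y_1^2/4)$ in the first display and $v_0+v_1$ in the second, where
\[
v_1=\E(y_1d_1)^2=\tfrac14\,\E(\mu_1^2-w_1^2)^2>0 .
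\]
For independent copies $X,X'$ we have $\E\min\{X,X'\}=\E X-\frac12\E|X-X'|$. The central limit theorem, together with uniform integrability, now gives
\[
\E\big[R(\hl)-\min\{R(1),R(m^2)\}\big]\ge\sqrt{\frac m{2\pi}}\,\big(\sqrt{v_0+v_1}-\sqrt{v_0}\big)-o(\sqrt m),
\]
where the remainder does not depend on the rule. \qed

\end{document}
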